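# When Regularization Creates Consistency in Decentralized Online Learning Over Random Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the regularization term of the decentralized online linear regression algorithm can make the algorithm converge to the true parameter when the non-regularized algorithm does not. The graphs are random and conditionally balanced, the links carry additive and multiplicative noises, and no excitation condition is imposed. We prove that a summable regularization gain never affects consistency, and that some regularization gain gives consistency if and only if the *sample path cancellation* condition holds: zero lies in the convex hull of the limit points of the network-averaged transition matrix. If the unobserved subspace moves slowly around a loop, the question is decided by parallel transport along the loop, and we determine the optimal regularization gain and the exact optimal mean square exponent. Finally, we construct regressors in dimension three for which the regularized algorithm is strongly consistent, while the non-regularized algorithm fails for every sequence of innovation gains in $[0,1]$.

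## I. Introduction

Tikhonov regularization stabilizes a learning algorithm at the price of a bias, so online algorithms let the regularization gain vanish. The usual analysis shows that the iterates track the minimizers of the regularized losses and that these minimizers approach the target. Tarrès and Yao [2] carried this out for i.i.d. data, Kassing *et al.* [3] for a fixed convex loss, and Chen *et al.* [4] for non-stationary data under a persistence of excitation condition.

Non-regularized decentralized regression has been studied with i.i.d. graphs and noisy links [5], under a cooperative information condition [6], and with dependent graphs and regression matrices [7]. Zhang, Li and Fu [1] added a regularization term. They proved almost sure convergence for summable regularization gains under a sample path spatio-temporal persistence of excitation condition. They observed that regularization slightly relaxes their sufficient conditions, and asked how to design it for the best convergence rate.

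These results leave a basic question open. *Are there data on which the algorithm learns the true parameter only because it is regularized?* One expects a negative answer, since the regularization term contains no information on the parameter. We show that the answer is positive, as follows.

- We characterize the sample paths on which some regularization gain gives consistency, and construct one causal gain that succeeds on all of them (Theorem 1). For monotone deterministic gains there is a similar criterion in terms of Cesàro means (Theorem 2).
- For slowly and periodically moving regressors we reduce the criterion to a computation over one period. We find the best mean square exponent over all deterministic regularization gains, which answers the design question of [1] for this class (Theorem 3).
- We show that the effect cannot in general be reproduced by tuning the other gains (Theorem 4).

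Historically, Chen and Guo [8] showed that consistency of the centralized stochastic gradient algorithm is equivalent to the vanishing of its transition matrix. Part (I) of Theorem 1 is the analogue of their result. They also gave a counterexample for the gain of that algorithm [9], and Yao and Zhang [10] brought the sufficient condition close to it. Our main results concern data for which the transition matrix does not vanish, and our counterexample holds for all gains in $[0,1]$ at once.

Several ideas come from elsewhere. The regularization term is an anchor in the sense of Halpern [11], and for a fixed linear map anchoring amounts to averaging the iterates [12]. Neu and Rosasco [13] relate averaging to ridge regression for i.i.d. data. Such identities fail for non-commuting time-varying matrices, and Lemma 2 gives an asymptotic substitute. Lemma 3 is a discrete-time adiabatic theorem in the spirit of [14], [15]. The lacunary series in Theorem 4 are of the type used by Young [16] to show the sharpness of his integration theorem.

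Section II gives the model, Section III the main results, Section IV examples and Section V conclusions. The proofs are in the appendices.

Notation and symbols: $\|\cdot\|$, $\|\cdot\|_F$: the 2-norm and the Frobenius norm; $\otimes$: the Kronecker product; $J=\mathbf 1_N\otimes I_n$; $\lambda_2(A)$: the second smallest eigenvalue of a symmetric matrix $A$; $\mathcal K(X)$: the convex hull of the limit points of a bounded sequence $\{X(k)\}$, which is compact; $C,c$: positive constants that may change from line to line.

## II. Decentralized Regularized Linear Regression

Node $i\in\{1,\dots,N\}$ observes $y_i(k)=H_i(k)x_0+v_i(k)$, where $x_0\in\mathbb R^n$ is unknown. The random digraph at instant $k$ has adjacency matrix $\mathcal A(k)=[w_{ij}(k)]$, with zero diagonal, and Laplacian matrix $\mathcal L(k)$. The algorithm of [1] is

$$
\begin{aligned}
x_i(k+1)={}&x_i(k)+a(k)H_i^T(k)\big(y_i(k)-H_i(k)x_i(k)\big)\\
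&+b(k)\sum_j w_{ij}(k)\big(\mu_{ji}(k)-x_i(k)\big)-\lambda(k)x_i(k),
\end{aligned}\tag{1}
$$

where $\mu_{ji}(k)=x_j(k)+f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)$ is the received message.

Let $\mathcal H(k)=\mathbf{diag}(H_1(k),\dots,H_N(k))$, and let $x(k),v(k),\xi(k)$ be the stacked states and noises. Let $\mathcal F(k)$ be generated by the graphs, regression matrices and noises up to instant $k$, with $\mathcal F(-1)$ trivial. Put $\mathcal F'(k)=\mathcal F(k-1)\vee\sigma(\mathcal A(k),\mathcal H(k))$. The following hold throughout.

**(A1)** The functions $f_{ji}:\mathbb R^n\to\mathbb R$ are measurable and $|f_{ji}(x)|\le C(1+\|x\|)$.

**(A2)** Given $\mathcal F'(k)$, the noises $v(k)$ and $\xi(k)$ have mean zero and second moments bounded by a constant.

**(A3)** The matrix $\mathbb E[\mathcal A(k)|\mathcal F(k-1)]$ is nonnegative and balanced, and $\mathbb E[\|\mathcal L(k)\|^2+\|\mathcal H^T(k)\mathcal H(k)\|^2|\mathcal F(k-1)]\le\rho_0^2$ a.s.

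**(C1)** The gains $a(k),b(k)\ge0$ are deterministic, and $q(k)=a(k)+b(k)$ satisfies $\sum_k q^2(k)<\infty$ and $\rho_0q(k)\le1/2$.

A regularization gain is *admissible* if each $\lambda(k)$ is $\mathcal F(k-1)$-measurable with values in $[0,1/2]$.

**Remark 1.** No connectivity, observability, independence or stationarity is assumed. Since $q(k)\to0$, the bound $\rho_0q(k)\le1/2$ only fixes the origin of time.

Denote

$$
D(k)=\mathbb E\big[b(k)\mathcal L(k)\otimes I_n+a(k)\mathcal H^T(k)\mathcal H(k)\,\big|\,\mathcal F(k-1)\big],\qquad P(k)=I-D(k),
$$

and $\Phi(k,s)=P(k-1)\cdots P(s)$, with $\Phi(s,s)=I$. By (A3), $D(k)+D^T(k)\ge0$ and $\|D(k)\|\le\rho_0q(k)$. Hence $P(k)$ is invertible, and

$$
\|(1-\lambda)I-D(k)\|^2\le(1-\lambda)^2+\rho_0^2q^2(k),\qquad 0\le\lambda\le1. \tag{2}
$$

Thus $\|\Phi(k,s)\|\le K_s$ for constants $K_s$ decreasing to $1$. Write $K=K_0$. The error $\delta(k)=x(k)-Jx_0$ satisfies

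$$
\delta(k+1)=\big((1-\lambda(k))I-D(k)\big)\delta(k)-\lambda(k)Jx_0+\varepsilon(k). \tag{3}
$$

Here $\varepsilon(k)$ collects the two noises and the fluctuations of the coefficients about their conditional means. By (A1)–(A3),

$$
\mathbb E[\varepsilon(k)|\mathcal F(k-1)]=0,\qquad \mathbb E[\|\varepsilon(k)\|^2|\mathcal F(k-1)]\le Cq^2(k)(1+\|\delta(k)\|^2). \tag{4}
$$

**Definition 1.** A *run* of (1) is specified by $x_0$, a starting instant and a deterministic starting state. The algorithm is *consistent on an event* $\mathcal E$ if, for every run, $\delta(k)\to0$ a.s. on $\mathcal E$. It is *consistent* if this holds on the whole sample space.

## III. Main Results

Lemma 1 separates the bias from the noise, and Lemma 2 expresses the bias through the non-regularized dynamics. They lead to Theorems 1 and 2. Lemma 3 describes these dynamics for slowly varying data and leads to Theorems 3 and 4. The theorems are proved in Appendix A and the lemmas in Appendix B.

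Denote

$$
W(k)=\prod_{t<k}\frac1{1-\lambda(t)},\qquad \omega(k)=W(k+1)-W(k)=\lambda(k)W(k+1),
$$

$$
B(k,s)=\frac1{W(k)}\sum_{t=s}^{k-1}\omega(t)\Phi(k,t+1)J .
$$

Then $W(\infty)=\infty$ if and only if $\sum_k\lambda(k)=\infty$. Conversely, any $\mathcal F(k-1)$-measurable $\omega(k)\in[0,1]$ define an admissible gain through

$$
W(k)=1+\sum_{t<k}\omega(t),\qquad \lambda(k)=\omega(k)/W(k+1). \tag{5}
$$

**Lemma 1.** Consider an admissible gain and a run started no later than $s$. For $k\ge s$ put

$$
e_s(k)=\delta(k)-\frac{W(s)}{W(k)}\Phi(k,s)\delta(s)+B(k,s)x_0 .
$$

Then, with $C$ depending only on $x_0$ and the model,

$$
\mathbb E[\|e_s(k+1)\|^2|\mathcal F(k-1)]\le(1-\lambda(k)+Cq^2(k))\|e_s(k)\|^2+Cq^2(k)(1+\|\delta(s)\|^2), \tag{6}
$$

$$
\mathbb P\Big\{\sup_{k\ge s}\|e_s(k)\|>\eta\Big\}\le \frac{C}{\eta^2}\big(1+\mathbb E\|\delta(s)\|^2\big)\sum_{k\ge s}q^2(k),\qquad\eta>0. \tag{7}
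$$

Moreover, $\sup_k\mathbb E\|\delta(k)\|^2<\infty$, and $\delta(k)+B(k,0)x_0\to0$ a.s. on $\{W(\infty)=\infty\}$.

The matrix $B(k,0)$ averages the transition matrix over its *starting* instant. The next lemma converts this into an average over the *final* instant of

$$
S(k)=J^T\Phi(k,0).
$$

If $D(k)$ is deterministic, $N^{-1}S(k)\delta(0)$ is the mean error of the non-regularized algorithm, averaged over the nodes.

**Lemma 2.** Almost surely, $Q=\lim_k\Phi^T(k,0)\Phi(k,0)$ exists. Let $G$ be the pseudoinverse of $Q^{1/2}$, and let $\Psi(s)=Q^{1/2}\Phi(s,0)^{-1}$. Then:

(i) $\Psi(k)\Phi(k,s)=\Psi(s)$ and $\|\Psi(s)\|\le K_s$;

(ii) $\lim_k\|\sum_i\Phi(k,t_i)X_i\|=\|\sum_i\Psi(t_i)X_i\|$ for finitely many instants $t_i$ and matrices $X_i$;

(iii) $\Psi(s)J-GS^T(s)\to0$ and $S^T(s)-Q^{1/2}\Psi(s)J\to0$;

(iv) if $Q\ne0$, then $\|\Psi(s)\|\to1$.

**Definition 2.** The *sample path cancellation* condition is $0\in\mathcal K(S)$.

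Let $\mathcal E_0=\{\Phi(k,0)\to0\}$ and $\mathcal E_1=\{0\in\mathcal K(S)\}$, so that $\mathcal E_0\subseteq\mathcal E_1$. Inclusions of events are understood up to null sets.

**Theorem 1.** For the algorithm (1), the following hold.

(I) If $\lambda$ is admissible and $\sum_k\lambda(k)<\infty$ a.s., then the algorithm is consistent on $\mathcal E$ if and only if $\mathcal E\subseteq\mathcal E_0$.

(II) If the algorithm is consistent on $\mathcal E$ for some admissible gain, then $\mathcal E\subseteq\mathcal E_1$.

(III) There is an admissible gain $\lambda^*$, with $\lambda^*(k)$ a fixed function of $D(0),\dots,D(k)$, for which the algorithm is consistent on $\mathcal E_1$.

**Proof sketch.** A non-summable gain erases the initial error and the noise, but injects the bias $-\lambda(t)Jx_0$ at each instant. By Lemma 2, the part of this bias that survives is a fixed linear image of $S^T(t)x_0$, up to a vanishing error. Biases injected at different instants can therefore cancel exactly when $0\in\mathcal K(S)$. The gain $\lambda^*$ tries countably many cancellation patterns in parallel. It repeats a pattern only after the bias of its previous attempt has become small.

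**Remark 2.** By (I), a summable regularization gain can relax a sufficient condition but cannot change whether the algorithm is consistent. The gain $\lambda^*$ uses network-wide conditional means, and its purpose is to show that (II) is sharp. The gains in Theorems 3 and 4 are explicit functions of $k$.

The gains in [1] are deterministic and monotone. For this class the criterion involves $\bar S(k)=k^{-1}\sum_{t=1}^kS(t)$.

**Theorem 2.** Suppose that the matrices $D(k)$ are deterministic. Then some deterministic nonincreasing admissible gain makes the algorithm consistent if and only if $0\in\mathcal K(\bar S)$.

**Remark 3.** The matrices $D(k)$ are deterministic if the graph and regression matrices at each instant are independent of the past. Suppose that the average of the non-regularized estimates over time and nodes is asymptotically unbiased, that is, $\bar S(k)\to0$. Then Theorem 2 gives a monotone gain for which the last iterate of every node converges to $x_0$ almost surely.

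We next consider a connected network that is blind to a slowly moving subspace.

**(A4)** The gains are $a(k)=b(k)=a_0(k+1)^{-\tau}$, with $a_0>0$ and $1/2<\tau<1$. The matrices $\bar{\mathcal L}(k)=\mathbb E[\mathcal L(k)|\mathcal F(k-1)]$ and $\Gamma_i(k)=\mathbb E[H_i^T(k)H_i(k)|\mathcal F(k-1)]$ are deterministic. There are $\theta>0$, $\beta\in(\frac{1+\tau}2,1)$ and a continuous, piecewise $C^1$ family of nonzero orthogonal projections $\Pi(t)$, $t\ge0$, such that $\|\Pi'(t)\|\le C(t+1)^{-\beta}$ and

$$
\lambda_2\Big(\frac{\bar{\mathcal L}(k)+\bar{\mathcal L}^T(k)}2\Big)\ge\theta,\qquad \sum_i\Gamma_i(k)\Pi(k)=0,\qquad \sum_i\Gamma_i(k)\ge\theta(I-\Pi(k)).
$$

The first inequality is omitted if $N=1$.

The *parallel transport* of $\Pi$ is the solution of $U'=\Pi'U$, $U(0)=\Pi(0)$. The identity $\Pi\Pi'\Pi=0$ gives the standard relations $\Pi U=U$, $U^TU=\Pi(0)$ and $UU^T=\Pi$ [14]. Denote $\widetilde\Pi(k)=N^{-1}J\Pi(k)J^T$.

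**Lemma 3.** If (A4) holds, then there is $\kappa\in(0,\rho_0]$ such that, with $\Theta(k,s)=\prod_{t=s}^{k-1}(1-\kappa a(t))$ and for $k\ge s\ge1$,

$$
\|U^T(k)J^T\Phi(k,s)-U^T(s)J^T\|\le Cs^{1+\tau-2\beta}, \tag{8}
$$

$$
\|(I-\widetilde\Pi(k))\Phi(k,s)\|+\|\Phi(k,s)(I-\widetilde\Pi(s))\|\le C\big(\Theta(k,s)+s^{\tau-\beta}\big). \tag{9}
$$

Moreover, $S(k)=U(k)\Lambda+o(1)$ for a matrix $\Lambda$ with the same range as $\Pi(0)$.

**Remark 4.** Under (A4), $\Phi(k,0)\not\to0$, so the algorithm is inconsistent for every summable regularization gain. The excitation condition of [1] fails for every window length $h$: testing its $k$-th information matrix on $Jx$, with $x$ in the range of $\Pi(kh)$, bounds the minimum eigenvalue by $\mathcal O(k^{-\tau-2\beta})$. Since $X\mapsto X\Lambda$ is injective on matrices with $X=X\Pi(0)$, the criteria of Theorems 1 and 2 hold with $U$ in place of $S$. They then involve neither the graphs nor $a(k)$ and $b(k)$.

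Let $R$ be a 1-periodic $C^2$ family of nonzero orthogonal projections, with parallel transport $V$. Then $V(t+1)=V(t)V(1)$, and the *holonomy* $V(1)$ is an orthogonal map of the range of $R(0)$. Let $R_{\rm fix}$ be the orthogonal projection onto its fixed vectors. Summing a geometric series gives

$$
\int_0^TV(t)\,dt=T\bar V+\mathcal O(1),\qquad \bar V=\Big(\int_0^1V(t)\,dt\Big)R_{\rm fix}. \tag{10}
$$

In particular, $\bar V=0$ if the holonomy fixes no nonzero vector.

**Theorem 3.** Suppose that (A4) holds with $\Pi(t)=R((t+1)^\gamma-1)$, $0<\gamma<\frac{1-\tau}2$ and $\beta=1-\gamma$. Denote

$$
r=\min\Big\{\gamma,\ \frac{2\tau-1+\gamma}3\Big\},\qquad \nu=1-\gamma+r .
$$

(I) Some deterministic nonincreasing admissible gain makes the algorithm consistent if and only if $\bar V=0$.

(II) If $\bar V=0$ and $\lambda(k)=\min\{1/2,\,2(k+1)^{-\nu}\}$, then the algorithm is consistent, and every run satisfies $\mathbb E\|\delta(k)\|^2=\mathcal O(k^{-2r})$.

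(III) Suppose that $N\ge2$ and $|f_{ji}|\ge f_0>0$. Suppose also that, given $\mathcal F'(k)\vee\sigma(v(k))$, the $\xi_{ji}(k)$ are independent standard normal vectors. If a deterministic admissible gain gives $\mathbb E\|\delta(k)\|^2=\mathcal O(k^{-2r'})$ for every run, then $r'\le r$.

In Theorem 3 the gains $a(k),b(k)$ are fixed, so one may suspect that regularization only compensates for a poor choice of them. The next theorem shows that it does more.

**Theorem 4.** There are unit vectors $u(k)\in\mathbb R^3$ such that (I) and (II) hold for $H_i(k)=u^T(k)$, $1\le i\le N$, over any fixed connected undirected graph.

(I) For all gains $a(k)=b(k)=a_0(k+1)^{-\tau}$ satisfying (C1), with $a_0>0$ and $1/2<\tau<1$, the algorithm is consistent with $\lambda(k)=1/((k+3)\ln(k+3))$.

(II) For all sequences $a(k)\in[0,1]$ and $b(k)\in\mathbb R$, we have $\inf_k\|\Phi(k,0)\|\ge1/2$. Hence no gains satisfying (C1) give consistency with a zero or summable regularization gain.

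For a single node, this is impossible in lower dimension:

(III) If $N=1$, $n\le2$, the $D(k)$ are deterministic and some admissible gain gives consistency, then the non-regularized algorithm is consistent for some innovation gain $0\le a'(k)\le a(k)$.

**Remark 5.** If the $f_{ji}$ are constant and $\lambda\equiv0$, two runs in (II) with the same $x_0$, started at instant $0$, differ by $\Phi(k,0)$ times their initial difference. The failure then holds without (C1), even for gains chosen with knowledge of all the data. The curve $u$ has finite 2-variation but sweeps an infinite signed area. The 2-variation bounds the contraction that any innovation gain can produce. The area is the angle through which the unobserved error rotates, and this rotation makes the biases cancel.

## IV. Examples

Take a fixed connected undirected graph in which only node 1 measures, with a unit regressor $u$ depending on the phase $\varphi=(k+1)^\gamma-1$. Then $R=I-uu^T$. Let $\tau,\gamma$ be as in Theorem 3. In each example the non-regularized algorithm is inconsistent by Remark 4.

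**Example 1 (rotating sensor).** Let $n=2$ and $u=(-\sin\pi\varphi,\cos\pi\varphi)^T$. The holonomy is $-1$, so $\bar V=0$. For $\tau=0.6$ and $\gamma=0.15$, a regularization gain of order $k^{-29/30}$ gives mean square error $\mathcal O(k^{-7/30})$. Under the noise assumptions of Theorem 3 (III), no deterministic regularization gain gives a better exponent.

**Example 2 (rocking sensor).** Let $n=2$, and let the blind direction $p(\varphi)$ have polar angle $\alpha\sin2\pi\varphi$, with $\alpha>0$. Then $V(\varphi)=p(\varphi)p^T(0)$. By Theorem 1, some admissible gain gives consistency if and only if $\alpha\ge\pi/2$. Also $\bar V=\mathcal J_0(\alpha)R(0)$, where $\mathcal J_0$ is the Bessel function. So a deterministic nonincreasing gain can give consistency if and only if $\mathcal J_0(\alpha)=0$.

**Example 3 (wobbling sensor).** Let $n=3$, and let $u$ go once per period around a cone of half-angle $\alpha\in(0,\pi/2)$. The holonomy is the rotation by the enclosed area $2\pi(1-\cos\alpha)$, so $\bar V=0$. Thus Theorem 3 (II) applies to an arbitrarily small wobble.

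## V. Conclusions

Regularization can make decentralized online regression consistent exactly on the sample paths that satisfy the cancellation condition. These include data on which no innovation gain in $[0,1]$ makes the non-regularized algorithm consistent. For slowly periodic data with $\bar V=0$, we have also found the optimal regularization gain and exponent.

Three problems remain open: (i) whether the gain $\lambda^*$ can be replaced by one computed from local data; (ii) the criterion for general unbalanced graphs; (iii) the optimal rate when all three gains are tuned jointly.

## Appendix A. Proofs of Theorems 1–4

**Proof of Theorem 1.** (I) We prove, for any admissible gain, that the equivalence holds for events $\mathcal E\subseteq\{W(\infty)<\infty\}$.

If $\mathcal E\subseteq\mathcal E_0$, then on $\mathcal E$ we have $\Phi(k,s)\to0$ for each $s$. Hence

$$
\limsup_k\|\delta(k)\|\le\sup_{k\ge s}\|e_s(k)\|+K\sqrt N\|x_0\|\big(1-W(s)/W(\infty)\big).
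$$

By Lemma 1, the right side tends to zero in probability on $\mathcal E$ as $s\to\infty$.

Conversely, suppose that the algorithm is consistent on $\mathcal E$. Take $x_0=0$ and start at instant $s$ from a coordinate vector $\delta(s)$. On $\mathcal E$, Lemma 2 (ii) gives

$$
\frac{W(s)}{W(\infty)}\|\Psi(s)\delta(s)\|\le\sup_{k\ge s}\|e_s(k)\| .
$$

The bound (7) is uniform over these runs, so $\Psi(s)\to0$ in probability on $\mathcal E$. By Lemma 2 (iv), $Q=0$ a.s. on $\mathcal E$, that is, $\mathcal E\subseteq\mathcal E_0$.

(II) By the above, we may assume $\mathcal E\subseteq\{W(\infty)=\infty\}$. Letting $x_0$ range over a basis, Lemma 1 gives $B(k,0)\to0$ on $\mathcal E$. By Lemma 2 (i),

$$
Y(k):=\Psi(k)B(k,0)=\frac1{W(k)}\sum_{t<k}\omega(t)\Psi(t+1)J\to0. \tag{A.1}
$$

By Lemma 2 (iii), $W(k)^{-1}\sum_{t<k}\omega(t)S(t+1)\to0$. The distance from $S(t)$ to the compact convex set $\mathcal K(S)$ tends to zero, and so does the distance from these weighted means. Hence $0\in\mathcal K(S)$.

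(III) *Construction.* A *plan* consists of an integer $t_0\ge0$ and a finite list $O_1,\dots,O_m$ of open balls in $\mathbb R^{n\times Nn}$ with rational centers and radii. Enumerate the plans by $g=1,2,\dots$. All plans operate simultaneously, and each produces successive *packets*.

A packet of plan $g$ consists of instants $t_1<\dots<t_m$. Here $t_i$ is the first instant after $t_{i-1}$ with $S(t_i)\in O_i$, and $t_1$ must also be later than the instant at which the previous packet of the plan was cleared. Each $t_i$ contributes $2^{-g}/m$ to $\omega(t_i-1)$. The packet is *cleared* at the first $k\ge t_m$ such that

$$
\Big\|\frac1m\sum_{i=1}^m\Phi(k,t_i)J\Big\|\le\frac1{W(k)}. \tag{A.2}
$$

A packet may remain incomplete or uncleared forever. Let $\omega(k)$ be the sum of the contributions of all plans. Then $\omega(k)\le1$, and by induction $\omega(k)$ is a Borel function of $D(0),\dots,D(k)$. Define $W$ and $\lambda^*$ by (5).

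*The bias.* At instant $k$, each plan has at most one uncleared packet. Together, these packets contribute at most $K\sqrt N$ to $W(k)\|B(k,0)\|$. A packet cleared at $k'\le k$ contributes at most

$$
\frac{K2^{-g}}{W(k')}\le K\sum_{i=1}^m\frac{2^{-g}/m}{W(t_i)} .
$$

Since $\sum_{t<k}\omega(t)/W(t+1)\le\ln W(k)$, we obtain

$$
\|B(k,0)\|\le K\,\frac{\sqrt N+\ln W(k)}{W(k)} .
$$

By Lemma 1, it remains to show that $W(\infty)=\infty$ on $\mathcal E_1$.

*Divergence of $W$.* Suppose that $0\in\mathcal K(S)$ and $W(\infty)<\infty$. Approximating convex weights by rational ones, choose limit points $S_1,\dots,S_m$ of $S$, with repetitions allowed, such that $\|G\|\,\|m^{-1}\sum_iS_i\|<1/(2W(\infty))$. By Lemma 2 (iii), there is a plan with small balls $O_i\ni S_i$ and large $t_0$ such that all its packets satisfy

$$
\Big\|\frac1m\sum_i\Psi(t_i)J\Big\|<\frac1{W(\infty)} .
$$

Each packet of this plan is completed, because $S$ visits every $O_i$ infinitely often. Each is cleared, because (A.2) eventually holds by Lemma 2 (ii). The plan therefore contributes $2^{-g}$ to $W$ infinitely often, a contradiction. ∎

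**Proof of Theorem 2.** *Necessity.* If $\sum_k\lambda(k)<\infty$, then $S(k)\to0$ by Theorem 1 (I). Otherwise (A.1) holds, and $Y(k+1)=(1-\lambda(k))Y(k)+\lambda(k)\Psi(k+1)J$. Therefore

$$
\sum_{t<k}\lambda(t)\Psi(t+1)J=Y(k)+\sum_{t<k}\lambda(t)Y(t)=o\Big(\sum_{t<k}\lambda(t)\Big).
$$

By Lemma 2 (iii), the same estimate holds for $\sum_{t<k}\lambda(t)S(t+1)$.

If $0\notin\mathcal K(\bar S)$, there is a linear functional $\ell$ with $\ell(\bar S(k))\ge1$ for large $k$. The partial sums of $\ell(S(t+1))-1$ are then bounded below by some $-C$. Since $\lambda$ is nonincreasing, Abel summation gives

$$
\sum_{t<k}\lambda(t)\ell(S(t+1))\ge\sum_{t<k}\lambda(t)-C\lambda(0),
$$

a contradiction.

*Sufficiency.* Let $T_0=1$. Given $T_{l-1}$, Lemma 2 (ii)–(iii) and $0\in\mathcal K(\bar S)$ provide integers $n_1,\dots,n_m\ge2^lT_{l-1}$ and $T_l>\max_in_i$ such that

$$
\Big\|\frac1m\sum_{i=1}^m\frac1{n_i}\sum_{t=1}^{n_i}\Phi(k,t)J\Big\|\le2^{-l},\qquad k\ge T_l .
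$$

Put $\omega_l(t)=m^{-1}\sum_in_i^{-1}\mathbf 1_{\{t<n_i\}}$. This sequence is nonincreasing, has sum $1$, and is bounded by $2^{-l}/T_{l-1}$. Thus $\omega=\sum_l\omega_l\le1$, and (5) defines a nonincreasing admissible gain.

Let $T_{l-1}\le k<T_l$, so that $W(k)\ge l$. The contribution of $\omega_j$ to $W(k)\|B(k,0)\|$ is at most $2^{-j}$ for $j<l$, at most $K\sqrt N$ for $j=l$, and at most $2^{-j}K\sqrt N$ for $j>l$. Hence $\|B(k,0)\|\le C/l$, and Lemma 1 gives consistency. ∎

**Proof of Theorem 3.** Write $\varphi(t)=(t+1)^\gamma-1$, so that $U(t)=V(\varphi(t))$.

(I) Since $1/\varphi'$ is increasing, (10) and integration by parts give $\int_0^k(U(t)-\bar V)dt=\mathcal O(k^{1-\gamma})$. As $U'(t)\to0$, the Cesàro means of $U(k)$ converge to $\bar V$. By Lemma 3, $\bar S(k)\to\bar V\Lambda$, which vanishes if and only if $\bar V=0$. Now apply Theorem 2.

(II) Let $F(t)=V(t)\big(\int_0^tV\big)^T$. Then $F$ is bounded by (10), and

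$$
F'=R'F+R,\qquad RF=F,\qquad R(I-F')=0 .
$$

Hence $F'$ and $F''$ are also bounded. Put

$$
h(k)=\varphi(k+1)-\varphi(k),\qquad g(k)=\omega(k)/h(k),\qquad X(k)=g(k)JF(\varphi(k)).
$$

We have $P(k)X(k)=X(k)$, because $D(k)J\Pi(k)=0$. Since $h(k)$ has order $k^{-\beta}$ and $\nu\le1$, we have $g(k)=\mathcal O(W(k)k^{-r})$ and $g(k+1)/g(k)=1+\mathcal O(\lambda(k))$. Thus $g(k+1)-g(k)=\mathcal O(\omega(k)k^{-r})$. Taylor's formula and $\beta>r$ give

$$
\omega(t)J=X(t+1)-P(t)X(t)+\omega(t)J\big(I-F'(\varphi(t+1))\big)+\mathcal O\big(\omega(t)(t+1)^{-r}\big).
$$

Multiply by $\Phi(k,t+1)$ and sum over $t$. The first two terms telescope. The third is annihilated by $\widetilde\Pi(t+1)$, so (9) applies to it. Since $\beta-\tau>\gamma\ge r$, for fixed $s$ we get

$$
\|B(k,s)\|\le C\Big(k^{-r}+\frac1{W(k)}+\frac1{W(k)}\sum_{t<k}\omega(t)(t+1)^{-r}+\sum_{t<k}\lambda(t)\Theta(k,t+1)\Big).
$$

Here $1/W(k)=\mathcal O(k^{-2})$. By Lemma C.2, the last two terms are $\mathcal O(k^{-r})$ and $\mathcal O(k^{\tau-\nu})$, and $\nu-\tau>r$. So $\|B(k,s)\|=\mathcal O(k^{-r})$, and consistency follows from Lemma 1.

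Let $s$ be the starting instant of the run. Taking expectations in (6) and applying Lemma C.2 gives $\mathbb E\|e_s(k)\|^2=\mathcal O(k^{\nu-2\tau})$. Finally, $\nu-2\tau\le-2r$ because $3r\le2\tau-1+\gamma$.

(III) We may assume $r'>0$. Consider runs started at instant $0$, with $x_0$ ranging over a basis, and let $s$ be large. Since $(1-\lambda)I-D=(1-\lambda)P-\lambda D$, equation (3) gives

$$
\delta(k)=\frac{W(s)}{W(k)}\Phi(k,s)\delta(s)-B(k,s)x_0+M+\Delta,
$$

where

$$
M=\sum_{t=s}^{k-1}\frac{W(t+1)}{W(k)}\Phi(k,t+1)\varepsilon(t),\qquad
\Delta=-\sum_{t=s}^{k-1}\frac{\omega(t)}{W(k)}\Phi(k,t+1)D(t)\delta(t).
$$

We have $(\mathbb E\|\Delta\|^2)^{1/2}\le Cs^{-\tau-r'}$. The term $M$ has mean zero and is orthogonal to the first two terms. Consequently, for all $k\ge s$,

$$
\|B(k,s)\|\le Cs^{-r'},\qquad \mathbb E\|M\|^2\le C\big(k^{-2r'}+s^{-2\tau-2r'}\big). \tag{A.3}
$$

*The variance.* Given $\mathcal F'(t)\vee\sigma(v(t))$, the vector $\varepsilon(t)$ has block diagonal covariance, with $i$-th block at least $b^2(t)f_0^2\sum_jw_{ij}^2(t)I_n$. By (8), each of the $N$ block columns of $\Phi(k,t+1)$ has norm at least $1/(2\sqrt N)$. Also $\sum_{i,j}\mathbb Ew_{ij}^2(t)\ge c$, since $\|\bar{\mathcal L}(t)\|\ge\theta$. The summands of $M$ are orthogonal, so (A.3) gives

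$$
\Big(\frac{W(s)}{W(k)}\Big)^2\sum_{t=s}^{k-1}t^{-2\tau}\le C\big(k^{-2r'}+s^{-2\tau-2r'}\big). \tag{A.4}
$$

*The growth of $W$.* Let $x$ be a unit vector in the range of $\Pi(s)$. For $s\le t\le k$,

$$
\Phi(k,t)J\Pi(t)x-J\Pi(k)x=\sum_{j=t}^{k-1}\Phi(k,j+1)J\big(\Pi(j)-\Pi(j+1)\big)x .
$$

Hence $\|\Phi(k,t)Jx-Jx\|\le C(k-s)s^{-\beta}$. This is at most $1/2$ if $k-s\le cs^\beta$ with $c$ small. For such $k$ we get $\|B(k,s)\|\ge\frac12(1-W(s)/W(k))$, so (A.3) gives $\ln(W(k)/W(s))\le Cs^{-r'}$. Concatenating such intervals,

$$
\ln\frac{W(s+m)}{W(s)}\le Cms^{-\beta-r'},\qquad s^\beta\le m\le s. \tag{A.5}
$$

If $r'>\gamma$, then (A.5) with $m=s=2^j$ shows that $W$ is bounded. Letting $k\to\infty$ in (A.4) then gives $s^{1-2\tau}\le Cs^{-2\tau-2r'}$, which is false for large $s$. So $r'\le\gamma$.

Now take $k=s+\lfloor s^{\beta+r'}\rfloor\le2s$. By (A.5), $W(k)/W(s)$ is bounded, and (A.4) gives $s^{\beta+r'-2\tau}\le Cs^{-2r'}$. Therefore $3r'\le2\tau-1+\gamma$. ∎

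**Proof of Theorem 4.** *Construction.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For a small $\eta>0$ and $j\ge1$, let $\eta_j=\eta j^{-5/8}$, $M_j=\lceil j^{3/4}\rceil$ and

$$
\zeta_j(t)=\eta_j\sum_{m=1}^{M_j}2^{-m/2}\big(e^{2\pi\mathrm i2^mt}-1\big),\qquad 0\le t\le1 .
$$

Put $\zeta=0$ on $[0,2]$ and $\zeta(t)=\zeta_j(2^{-j}t-1)$ on the block $[2^j,2^{j+1}]$. Define

$$
u(t)=\frac{(2\zeta(t),\,1-|\zeta(t)|^2)}{1+|\zeta(t)|^2}.
$$

With an absolute constant $C$,

$$
|\zeta_j(t)-\zeta_j(t')|\le\eta_j\sum_m2^{-m/2}\min\{2,\,2\pi2^m|t-t'|\}\le C\eta_j|t-t'|^{1/2}. \tag{A.6}
$$

The map $\zeta\mapsto u$ is Lipschitz, and $\zeta$ vanishes at the ends of every block. So an increment between different blocks is bounded by two increments within blocks. By (A.6), we can fix $\eta$ so small that every nondecreasing sequence $\{t_l\}$ satisfies

$$
\sum_l\|u(t_{l+1})-u(t_l)\|^2\le C\sum_j\eta_j^2\le2^{-9}. \tag{A.7}
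$$

(I) On block $j$ we have $|\zeta'|\le C2^{M_j/2-j}$, and $M_j=o(j)$. Thus (A4) holds with $\Pi=I-uu^T$ and any $\beta\in(\frac{1+\tau}2,1)$.

The matrix $U(t)$ is parallel transport on the unit sphere along $u$. In the stereographic coordinate $\zeta$ the metric is $4|d\zeta|^2/(1+|\zeta|^2)^2$, so the complex coordinate $X$ of a parallel vector obeys $X'=2\bar\zeta\zeta'X/(1+|\zeta|^2)$. Relative to the coordinate frame, the vector turns through the angle

$$
\psi(t)=2\,\mathrm{Im}\int_0^t\frac{\bar\zeta\,\zeta'}{1+|\zeta|^2}.
$$

Since $\zeta(t)\to0$, the matrix $U(t)$ differs by $o(1)$ from the map $(X,x_3)\mapsto(e^{\mathrm i\psi(t)}X,0)$.

To estimate $\psi$, let $g$ satisfy $g(0)=0$ and $|g(t)-g(t')|\le A|t-t'|^{1/2}$ on $[0,1]$. Subtracting a value of $g$ on each full period of the exponential gives $|\int_0^xg(t)e^{2\pi\mathrm i2^mt}dt|\le2A2^{-m/2}$. Hence

$$
\Big|\int_0^xg\,\zeta_j'\Big|\le4\pi A\eta_jM_j,\qquad 0\le x\le1 .
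$$

By (A.6), this applies to $g=\bar\zeta_j/(1+|\zeta_j|^2)$ with $A=\mathcal O(\eta_j)$. So $\psi$ varies by $\mathcal O(j^{-1/2})$ on block $j$. It also applies to $g=\bar\zeta_j|\zeta_j|^2/(1+|\zeta_j|^2)$ with $A=\mathcal O(\eta_j^3)$. Orthogonality gives $\int_0^1\bar\zeta_j\zeta_j'=2\pi\mathrm i\eta_j^2M_j$. Thus $\psi_j=\psi(2^j)$ satisfies

$$
\psi_{j+1}-\psi_j=4\pi\eta_j^2M_j\big(1+\mathcal O(\eta_j^2)\big)\sim\alpha j^{-1/2},\qquad\alpha=4\pi\eta^2 .
$$

It follows that $e^{\mathrm i\psi_j}=(\mathrm i\alpha)^{-1}j^{1/2}(e^{\mathrm i\psi_{j+1}}-e^{\mathrm i\psi_j})+o(1)$. Summation by parts gives $\sum_{j\le m}e^{\mathrm i\psi_j}=o(m)$.

For the given $\lambda$, we have $W(k)\sim c\ln k$ and $\omega(k)\sim c/k$. The total weight $\omega$ of block $j$ therefore tends to $c\ln2$, and

$$
\frac1{W(k)}\sum_{t<k}\omega(t)U(t+1)\to0 .
$$

By (8), $U^T(k)J^TB(k,0)\to0$, so $\widetilde\Pi(k)B(k,0)\to0$. By (9) and (C.1), also $(I-\widetilde\Pi(k))B(k,0)\to0$. Lemma 1 gives consistency.

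(II) Let $z(0)$ be a unit vector orthogonal to $u(0)$, and let $z(t+1)=(I-a(t)u(t)u^T(t))z(t)$. Then $\Phi(k,0)Jz(0)=Jz(k)$ and $\|z(t)\|\le1$.

Divide time into consecutive windows $[s_l,s_{l+1})$, with $s_0=0$, each ending as soon as its sum of $a(t)$ reaches $1$. Every window has sum at most $2$, and the last one may be infinite. Put

$$
o_l=\sup_{s_l\le t\le s_{l+1}}\|u(t)-u(s_l)\|,\qquad y_l=|u^T(s_l)z(s_l)| .
$$

Then $y_0=0$, and $\sum_lo_l^2\le2^{-9}$ by (A.7). Within window $l$,

$$
|u^T(s_l)z(t+1)|\le(1-a(t))\,|u^T(s_l)z(t)|+2a(t)o_l .
$$

Hence $|u^T(t)z(t)|\le y_l+3o_l$ in the window, and $y_{l+1}\le e^{-1}y_l+3o_l$ if the window is finite. The latter gives $\sum_ly_l^2\le25\sum_lo_l^2$. Therefore

$$
1-\|z(k)\|^2\le2\sum_ta(t)\big(u^T(t)z(t)\big)^2\le4\sum_l(y_l+3o_l)^2\le256\sum_lo_l^2\le\frac12 .
$$

This proves the bound, and Theorem 1 (I) gives the inconsistency.

(III) Here $S(k)=\Phi(k,0)$, and $0\in\mathcal K(S)$ by Theorem 1 (II). If $S$ converges, its limit is zero and we take $a'=a$. Otherwise some $z(k)=\Phi(k,0)z(0)$ does not converge.

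Since $D(k)$ is symmetric with $0\le D(k)\le I/2$, we have $\|z(k)\|^2-\|z(k+1)\|^2\ge z^T(k)D(k)z(k)$. So $\sum_kz^T(k)D(k)z(k)<\infty$, and after scaling $\|z(k)\|\to1$. The increments of $z$ vanish, so its limit set is connected. Hence $n=2$, and there are two nonparallel limit points $p_1,p_2$.

Fix a small $\epsilon>0$. Choose successive disjoint time intervals $\mathcal I$, associated alternately with $p=p_1$ and $p=p_2$. Each starts with $\|z-p\|<\epsilon/2$ and ends just before the first instant with $\|z-p\|>\epsilon$. Let $D_{\mathcal I}=\sum_{t\in\mathcal I}D(t)$. By the Cauchy–Schwarz inequality,

$$
\frac{\epsilon^2}4\le\Big\|\sum_{\mathcal I}Dz\Big\|^2\le\|D_{\mathcal I}\|\sum_{\mathcal I}z^TDz,\qquad
p^TD_{\mathcal I}\,p\le2\sum_{\mathcal I}z^TDz+2\epsilon^2\operatorname{tr}D_{\mathcal I}.
$$

Thus $\operatorname{tr}D_{\mathcal I}\to\infty$. After discarding finitely many intervals, $\operatorname{tr}D_{\mathcal I}\ge1$ and $\widehat D_{\mathcal I}=D_{\mathcal I}/\operatorname{tr}D_{\mathcal I}$ satisfies $p^T\widehat D_{\mathcal I}p\le3\epsilon^2$. As $n=2$, this forces $\widehat D_{\mathcal I}=I-pp^T+\mathcal O(\epsilon)$. For small $\epsilon$, consecutive intervals therefore satisfy $\widehat D_{\mathcal I}+\widehat D_{\mathcal I'}\ge cI$.

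For a small $h\in(0,1)$, let $a'(t)=ha(t)/\operatorname{tr}D_{\mathcal I}$ on each $\mathcal I$, and $a'(t)=0$ elsewhere. The new transition matrix over two consecutive intervals is $I-h(\widehat D_{\mathcal I}+\widehat D_{\mathcal I'})+\mathcal O(h^2)$, whose norm is at most $1-ch/2$. So the new $\Phi(k,0)$ tends to zero, and Theorem 1 (I) applies. ∎

## Appendix B. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The vector $m(k)=\delta(k)-e_s(k)$ satisfies $m(k+1)=(1-\lambda(k))P(k)m(k)-\lambda(k)Jx_0$ and $\|m(k)\|\le K(\|\delta(s)\|+\sqrt N\|x_0\|)$. By (3),

$$
e_s(k+1)=\big((1-\lambda(k))I-D(k)\big)e_s(k)-\lambda(k)D(k)m(k)+\varepsilon(k).
$$

By (2) and $2xy\le x^2+y^2$, the sum of the first two terms has squared norm at most

$$
\big((1-\lambda(k))^2+\lambda^2(k)+\rho_0^2q^2(k)\big)\|e_s(k)\|^2+Cq^2(k)\|m(k)\|^2 .
$$

Since $(1-\lambda)^2+\lambda^2\le1-\lambda$ on $[0,1/2]$, (4) gives (6). Hence

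$$
\|e_s(k)\|^2\prod_{t=s}^{k-1}(1+Cq^2(t))^{-1}+C(1+\|\delta(s)\|^2)\sum_{t\ge k}q^2(t)
$$

is a nonnegative supermartingale. As $e_s(s)=0$, the maximal inequality gives (7). Taking $s$ to be the starting instant gives $\sup_k\mathbb E\|\delta(k)\|^2<\infty$.

By (6) and Lemma C.1, $\|e_s(k)\|$ converges and $\sum_k\lambda(k)\|e_s(k)\|^2<\infty$ a.s. Thus $e_s(k)\to0$ on $\{W(\infty)=\infty\}$. The last assertion follows because $\|B(k,s)-B(k,0)\|\le CW(s)/W(k)$. ∎

**Proof of Lemma 2.** By (2), $\|\Phi(k,0)x\|^2\prod_{t<k}(1+\rho_0^2q^2(t))^{-1}$ is nonincreasing for every $x$. So $\|\Phi(k,0)x\|$ converges, and $Q$ exists by polarization. Properties (i) and (ii) follow from $\Phi(k,s)=\Phi(k,0)\Phi(s,0)^{-1}$ and $\lim_k\|\Phi(k,0)X\|=\|Q^{1/2}X\|$.

Let $d=\operatorname{rank}Q$ and $Z(s)=\Phi(s,0)G$. Both $\Psi(s)Z(s)$ and $\lim_sZ^T(s)Z(s)$ equal $Q^{1/2}G$, the orthogonal projection onto the range of $Q$. Since $\Psi(s)$ has rank $d$ and norm at most $K_s$,

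$$
\|\Psi(s)-Z^T(s)\|_F^2=\|\Psi(s)\|_F^2-2d+\|Z(s)\|_F^2\le dK_s^2-d+o(1)\to0 .
$$

This gives (iv) and the first limit in (iii). For the second, multiply by $Q^{1/2}$ and use that $\Phi(s,0)\to0$ on the kernel of $Q$. ∎

**Proof of Lemma 3.** Since each $\Gamma_i(k)\ge0$, (A4) gives $\Gamma_i(k)\Pi(k)=0$. Together with balance, this yields $D(k)\widetilde\Pi(k)=\widetilde\Pi(k)D(k)=0$.

Write $x=J\bar x+x^\perp$ with $J^Tx^\perp=0$, and let $\Gamma=\mathbf{diag}(\Gamma_1(k),\dots,\Gamma_N(k))$. Then

$$
x^TD(k)x\ge a(k)\big(\theta\|x^\perp\|^2+x^T\Gamma x\big),
$$

$$
\theta\|(I-\Pi(k))\bar x\|^2\le(J\bar x)^T\Gamma J\bar x\le2x^T\Gamma x+2\rho_0\|x^\perp\|^2 .
$$

So $x^TD(k)x\ge2\kappa a(k)\|(I-\widetilde\Pi(k))x\|^2$ for some $\kappa\in(0,\rho_0]$. Thus $P(k)$ is the identity on the range of $\widetilde\Pi(k)$. For large $k$, it maps the kernel of $\widetilde\Pi(k)$ into itself with norm at most $1-\kappa a(k)$.

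It suffices to prove (8) and (9) for large $s$, since enlarging $C$ covers the other values. For a unit vector $z(s)$, put

$$
z(k)=\Phi(k,s)z(s),\qquad p(k)=\widetilde\Pi(k)z(k),\qquad y(k)=z(k)-p(k).
$$

Let $p^*=\sup_{k\ge s}\|p(k)\|\le K$ and $d(k)=\int_k^{k+1}\|\Pi'\|=\mathcal O(k^{-\beta})$. From $z(k+1)=p(k)+P(k)y(k)$ we obtain

$$
\|y(k+1)\|\le(1-\kappa a(k))\|y(k)\|+d(k)p^*,\qquad \|p(k+1)\|\le\|p(k)\|+d(k)\|y(k)\| .
$$

By (C.1) and $\sum_{k\ge s}a(k)\Theta(k,s)\le1/\kappa$,

$$
\|y(k)\|\le\Theta(k,s)+Cp^*k^{\tau-\beta},\qquad
\sum_{k\ge s}d(k)\|y(k)\|\le Cs^{\tau-\beta}+Cp^*s^{1+\tau-2\beta}. \tag{B.1}
$$

The first estimate bounds the first term of (9). If $p(s)=0$, then $p^*$ is at most the sum in (B.1). Since $1+\tau-2\beta<0$, this gives $p^*\le Cs^{\tau-\beta}$ for large $s$, which bounds the second term of (9).

Next, $\Pi\Pi'U=0$ implies

$$
\|\Pi(k)(U(k+1)-U(k))\|=\Big\|\int_k^{k+1}(\Pi(k)-\Pi(t))\Pi'(t)U(t)\,dt\Big\|\le d^2(k).
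$$

Since $U^T(k)J^TP(k)=U^T(k)J^T$, the increment of $U^T(k)J^Tz(k)$ equals

$$
(U(k+1)-U(k))^TJ^T\big(p(k)+P(k)y(k)\big).
$$

Its norm is at most $C(d^2(k)+d(k)\|y(k)\|)$. Summing over $k$ and using (B.1) and $\beta<1$ gives (8).

By (8), $U^T(k)S(k)$ is a Cauchy sequence. Its limit $\Lambda$ has range inside that of $\Pi(0)$, and $\Lambda\Phi(s,0)^{-1}=U^T(s)J^T+o(1)$. The nonzero singular values of $U^T(s)J^T$ all equal $\sqrt N$, so $\Lambda$ has the rank of $\Pi(0)$. Finally, letting $k\to\infty$ and then $s\to\infty$ in (9) shows that $(I-\Pi(k))S(k)\to0$. Hence $S(k)=U(k)\Lambda+o(1)$. ∎

## Appendix C. Key Lemmas

**Lemma C.1** (Robbins and Siegmund [17]). Let $X_k,\alpha_k,\beta_k,\gamma_k$ be nonnegative and adapted to a filtration $\{\mathcal G_k\}$. Suppose that $\mathbb E[X_{k+1}|\mathcal G_k]\le(1+\alpha_k)X_k+\beta_k-\gamma_k$ and $\sum_k(\alpha_k+\beta_k)<\infty$ a.s. Then $X_k$ converges and $\sum_k\gamma_k<\infty$ a.s.

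**Lemma C.2** (Chung [18]). Let $X_k\ge0$ satisfy $X_{k+1}\le(1-ck^{-\nu})X_k+Ck^{-\nu-\sigma}$ for large $k$, where $c,\sigma>0$. If $0<\nu<1$, or if $\nu=1$ and $c>\sigma$, then $X_k=\mathcal O(k^{-\sigma})$. In particular,

$$
\sum_{t<k}\Theta(k,t+1)(t+1)^{-\chi}=\mathcal O(k^{\tau-\chi}),\qquad\chi>\tau. \tag{C.1}
$$
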